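\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sdg}{\text{SDual-Gap}}
\newcommand{\sne}{\text{SNE-Reg}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\dev}{\mathrm{Dev}}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Online Min-Max Optimization: When Can Average Play\\Reach the Cumulative Saddle Point?}
\author{Claude}
\date{Autonomous unpublished manuscript}

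\begin{document}
\maketitle

\begin{abstract}
We ask when the players of a time-varying zero-sum game can keep their regret sublinear while their average action converges to the cumulative saddle point. Contrary to a recent claim, a small static duality gap does not imply this convergence. For convex classes of smooth strongly convex-strongly concave games, we prove that the two goals are compatible if and only if the jackknife pseudo-values of the cumulative saddle points always have nonpositive gap. For bilinearly coupled games with curvature in $[\lambda,L]$ and couplings in a ball of radius $\beta$, we find two exact thresholds: $L=2\lambda$ when the coupling is fixed, and $\beta=\lambda/2$ when the curvature is fixed. Below them we obtain an $O(\log T)$ gap with squared distance $O(1/T)$, along with the optimal polynomial trade-off between the two. Finally, in two-player portfolio selection on the simplex we obtain convergence, logarithmic individual regrets and zero static Nash equilibrium regret at once.
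\end{abstract}

\section{Introduction}

Online convex optimization (OCO) measures a learner against the best fixed action in hindsight \citep{zinkevich}. In its min-max version, two players choose $z_t=(x_t,y_t)$ in a convex set $\cZ=\mathcal X\times\mathcal Y\subseteq\R^m\times\R^n$, and a convex-concave payoff $f_t$ is then revealed. Their individual regrets are
\[
\reg^1_T=\sup_x\sum_{t=1}^T\big(f_t(x_t,y_t)-f_t(x,y_t)\big),\qquad
\reg^2_T=\sup_y\sum_{t=1}^T\big(f_t(x_t,y)-f_t(x_t,y_t)\big).
\]
If the payoff never changes, sublinear regrets make the average $\bar z_T=\frac1T\sum_t z_t$ an approximate saddle point \citep{fs}. If it does change, the corresponding target is the \emph{cumulative saddle point} $z'_T=(x'_T,y'_T)$, the saddle point of $\sum_{t\le T}f_t$.

Early work concerns the value at this point. \citet{rwx} and \citet{cardoso} bound the static Nash equilibrium regret $\sne_T=|\sum_t f_t(z_t)-\sum_t f_t(z'_T)|$ and prove it incompatible with the individual regrets. \citet{zhang} and \citet{duvocelle} compare instead with the equilibria of the individual rounds. \citet{fiez} show that the time averages of particular continuous-time dynamics can miss the equilibrium of a periodic game.

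\citet{vb} make the point $z'_T$ itself the goal. They introduce the static duality gap
\[
\sdg_T=\sum_{t=1}^T g'_t(z_t),\qquad g'_t(x,y)=f_t(x,y'_T)-f_t(x'_T,y),
\]
which is at most $\reg^1_T+\reg^2_T$. They bound it logarithmically for strongly convex-strongly concave payoffs, using online gradient descent ascent (OGDA), and for min-max exponentially concave (min-max EC) payoffs. A corollary in their Section 3.1.1 states that $\|\bar z_T-z'_T\|^2=O(\log T/T)$ follows.

\subsection{Our contributions}

That corollary is false, and under its hypotheses no algorithm makes the average converge (Example \ref{ex:fail}). The gap bounds are not affected. This leaves the following question.
\begin{quote}
\emph{On which classes of games can average play converge to the cumulative saddle point while the static duality gap, or each individual regret, stays sublinear?}
\end{quote}

\paragraph{A criterion.} Exactly one sequence has running averages $z'_1,z'_2,\dots$, namely $p_t=tz'_t-(t-1)z'_{t-1}$. It cannot be played online, because $p_t$ depends on $f_t$. We show that it nevertheless decides the question for convex classes of smooth strongly convex-strongly concave games. A sublinear gap is compatible with convergence if and only if $\sum_t g'_t(p_t)\le0$ for every finite sequence in the class (Theorem \ref{thm:crit}).

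\paragraph{Thresholds and rates.} For bilinearly coupled games we find the exact thresholds $L=2\lambda$ and $\beta=\lambda/2$ (Theorem \ref{thm:thr}). The first already appears in OCO, where no-regret learning is compatible with convergence of the average to the hindsight minimizer exactly up to condition number two. The second comes from a sharp Hardy-type inequality. For $0<\beta\le\lambda/2$, the static duality gap can be compatible with convergence although the individual regrets are not. Below the thresholds we attain the pair of guarantees stated by \citet{vb}, with squared distance $O(1/T)$, and determine the cost of faster convergence (Theorems \ref{thm:upper} and \ref{thm:lower}).

\paragraph{Two-player portfolio selection.} For the min-max EC game that motivates \citet{vb}, played on the simplex, one algorithm converges, has individual regrets $O(n\log T)$ and has $\sne_T=0$ (Theorem \ref{thm:port}).

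\paragraph{Earlier ideas that we use.} The points $p_t$ are sequential versions of jackknife pseudo-values \citep{tukey}. We predict them by defensive forecasting \citep{vts} and deterministic calibration \citep{kf}; see \citet{pr} for a survey, including how to combine calibration with low regret. For a single player with squared losses, convergence of the average means vanishing average bias. Those methods already achieve it, and \citet{ajt} show that low regret does not imply it. The obstructions found here arise when curvature or coupling changes over time.

\section{Preliminaries}

Let $d=m+n$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. A bar denotes a running average, with empty averages equal to zero. The operator of $f$ is $F=(\nabla_xf,-\nabla_yf)$. Constants may depend on the class of games, but not on time or on the sequence.

\begin{assumption}[Regular class]\label{as:reg}
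The class $\cF$ is a convex set of twice differentiable, $\lambda$-strongly convex-strongly concave functions on $\cZ=\R^d$. For each $f\in\cF$ we have $\|F(0)\|\le\lambda$, and $\nabla F$ is bounded by $L_1$ and $L_2$-Lipschitz.
\end{assumption}

The value of the bound on $F(0)$ only fixes the unit of length. Put $V=1+L_1/\lambda$. On a regular class our algorithms play in the ball of radius $1+3V$. Our results therefore also hold on any compact convex $\mathcal X\times\mathcal Y$ containing that ball, where the payoffs are Lipschitz.

\begin{definition}[Pseudo-values and deviation]
With $z'_0=0$, let
\[
p_t=tz'_t-(t-1)z'_{t-1},\qquad S_t=\sum_{r\le t}(p_r-z_r)=t(z'_t-\bar z_t),\qquad \dev_T=\max_{t\le T}\|S_t\|.
\]
\end{definition}

Thus $\bar z_T-z'_T\to0$ if and only if $\dev_T=o(T)$. We also write
\[
v_t=p_t-z'_{t-1}=t(z'_t-z'_{t-1}),\qquad H_t=\nabla\bar F_{t-1}(z'_{t-1}).
\]

\subsection{The online min-max setting}

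In round $t$ the players choose $z_t$ and then observe $f_t$. Our algorithms are deterministic, so each player can run a copy, and they do not know the horizon. We assume that all of $f_t$ is observed, except in Section \ref{sec:port}, where gradients suffice. Our lower bounds apply to gradient feedback a fortiori.

\begin{definition}[Compatibility]
A performance measure is \emph{compatible with convergence} on $\cF$ if some algorithm keeps both that measure and $\dev_T$ at most $o(T)$, uniformly over sequences in $\cF$. For the individual regrets the measure is $\max\{\reg^1_T,\reg^2_T\}$.
\end{definition}

\section{Average Play and the Cumulative Saddle Point}

\subsection{Convergence alone}

\begin{example}\label{ex:fail}
On $[-1,1]^2$ let $f_t(x,y)=\frac12(x-b_t)^2-\frac12y^2$ with $|b_t|\le2$. These functions are Lipschitz, strongly convex-strongly concave and min-max EC. Let $T$ be even, with $b_t=0$ for $t\le T/2$ and $b_t=b$ afterwards.
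\begin{itemize}
\item If $b=1$, then $x'_T=\frac12$. OGDA with step size $1/t$ plays $x_{t+1}=\bar b_t$, so $\bar x_T\to\int_{1/2}^1(1-\frac1{2\tau})\,d\tau=\frac{1-\ln2}{2}$.
\item If $b=2\varsigma$ for a uniformly random sign $\varsigma$, then $x'_T=\varsigma$. The first half of the actions is independent of $\varsigma$. Hence every algorithm, even a randomized one that knows $T$, has $\mathbb E|\bar x_T-x'_T|\ge1-\mathbb E[\varsigma\bar x_T]\ge\frac12$.
\end{itemize}
\end{example}

The argument of \citet{vb} uses the optimality condition $\sum_t\ang{\nabla g'_t(z'_T),z-z'_T}\ge0$. This holds for each fixed $z$, but it is applied with $z=z_t$ varying inside the sum.

The second failure in the example occurs because the pseudo-values leave the domain. If regret is ignored, this is the only obstruction.

\begin{proposition}\label{prop:alone}
Consider a class of games on a compact convex $\cZ$ whose cumulative saddle points are unique. If all pseudo-values of all finite sequences lie in $\cZ$, then some algorithm has $\dev_T\le\operatorname{diam}\cZ$. Otherwise there are $c>0$ and arbitrarily long sequences on which every choice of actions has $\dev_T\ge cT$.
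\end{proposition}

\subsection{Convergence with a small static duality gap}

On a regular class the pseudo-values are always feasible, so the remaining issue is their cost.

\begin{theorem}\label{thm:crit}
On a regular class $\cF$, $\sdg_T$ is compatible with convergence if and only if
\begin{equation}\label{eq:crit}
\sum_{t=1}^Tg'_t(p_t)\le0\qquad\text{for all $T$ and all }f_1,\dots,f_T\in\cF.
\end{equation}
If \eqref{eq:crit} holds, some algorithm has $\max\{\sdg_T,\dev_T\}=O(T^{1-1/(2d+4)})$. If it fails, there are $c,C>0$ and arbitrarily long sequences on which every choice of actions has
\[
\sdg_T+C\,\dev_T\ge cT.
\]
\end{theorem}

The lower bound applies even to players who see the whole sequence in advance. So whenever such players can meet both goals, online players can too. The proofs for this section are in Appendix \ref{app:crit}.

\section{Bilinearly Coupled Games}

\begin{definition}
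Fix a matrix $B_0$ and a constant $L_2$. The class $\cF(\lambda,L,\beta)$ consists of the functions
\[
f(x,y)=h_1(x)+x^\top By-h_2(y)
\]
such that $\lambda I\preceq\nabla^2h_i\preceq LI$, each $\nabla^2h_i$ is $L_2$-Lipschitz, $\|B-B_0\|_F\le\beta$ and $\|F(0)\|\le\lambda$.
\end{definition}

This class is regular with $L_1=L+\|B_0\|+\beta$. For a coupling $B_t$, let $J_t(x,y)=(B_ty,-B_t^\top x)$, a skew-symmetric map. Let $P_1(x,y)=(x,0)$ and $P_2(x,y)=(0,y)$.

\subsection{Thresholds}

\begin{theorem}\label{thm:thr}
On $\cF(\lambda,L,\beta)$, in all dimensions $m,n\ge1$:
\begin{itemize}
\item $\sdg_T$ is compatible with convergence if $L+2\beta\le2\lambda$, and is not if $L>2\lambda$ or $\beta>\lambda/2$. Thus the exact condition is $L\le2\lambda$ when $\beta=0$, and $\beta\le\lambda/2$ when $L=\lambda$.
\item If $B_0=0$, the individual regrets are compatible with convergence if and only if $\beta=0$ and $L\le2\lambda$.
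\end{itemize}
\end{theorem}

The first threshold has a simple explanation. Up to $O(1/t)$ we have $p_t=z'_{t-1}-H_t^{-1}F_t(z'_{t-1})$, a Newton step on the new game that uses the curvature of the old games. A gradient step of size $1/\lambda$ can increase an $L$-smooth convex function exactly when $L>2\lambda$. The second threshold is not visible in a single step. Its extremal sequences gather gap over many time scales, as do those of Hardy's inequality.

The size of the fixed coupling $B_0$ plays no role in the first statement. With $B_0=0$, the hard games for $\beta>\lambda/2$ have $\|\nabla F\|=\sqrt{\lambda^2+\beta^2}$. So on the class of all games satisfying the bounds of Assumption \ref{as:reg}, compatibility fails once $L_1/\lambda>\sqrt5/2$.

\subsection{Rates}

Algorithm \ref{alg} works in blocks. It plays the last cumulative saddle point, plus a forecast $q_t$ of $v_t$, plus a correction $\sigma$ that repays the deviation left by the previous block. The forecast is defended against three tests, one for the deviation and one for each player's regret. It exists by Fact \ref{fact:hs}.

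\begin{algorithm}[t]
\caption{Defensive Pseudo-Value Tracking}\label{alg}
\KwIn{exponent $\nu\in[0,1]$, rate $\eta$ (which may depend on the block)}
Play $z_1=0$, observe $f_1$, and set $s=1$\;
\While{the game continues}{
Set $N=\lceil s^\nu\rceil$, $\sigma=S_s/N$, $E=0$, $W^1=W^2=1$\;
\For{$t=s+1$ \KwTo $s+N$}{
Let $\xi^i_t(q)=\frac1tP_i\bar J_{t-1}S_{t-1}-H_t^\top P_i(q+\sigma)$ for $i=1,2$\;
Let $b_t(q)=\frac{E}{2V^2N}+\eta W^1\xi^1_t(q)+\eta W^2\xi^2_t(q)$\;
Find $\|q_t\|\le V$ with $\ang{b_t(q_t),v-q_t}\le0$ for all $\|v\|\le V$\;
Play $z_t=z'_{t-1}+q_t+\sigma$ and observe $f_t$\;
Set $X^i_t=\ang{\xi^i_t(q_t),v_t-q_t}$, $W^i\leftarrow W^i(1+\eta X^i_t)$, $E\leftarrow E+v_t-q_t$\;
}
$s\leftarrow s+N$\;
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $L+2\beta<2\lambda$ and $\nu\in[0,1]$. On $\cF(\lambda,L,\beta)$, Algorithm \ref{alg} with a small enough constant $\eta$ satisfies, for all $T$,
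\[
\|\bar z_T-z'_T\|^2=O(T^{\nu-2}),\qquad \sdg_T\le\reg^1_T+\reg^2_T\le O\Big(\sum_{t\le T}t^{-\nu}\Big).
\]
If $L+2\beta=2\lambda$, then $\nu=1$ and $\eta=\Theta(N^{-1/2})$ give the bounds $O(1/T)$ and $O(\sqrt T)$. In both cases, if $\beta=0$, each individual regret satisfies the bound stated for the sum. The constants do not depend on the dimension.
\end{theorem}

Taking $\nu=1$ gives a logarithmic gap with squared distance $O(1/T)$. The next result, with $D=\Theta(T^{\nu/2})$, shows that the trade-off is optimal for every $\nu<1$. It also shows that a logarithmic gap forces a deviation of $\Omega(\sqrt{T/\log T})$.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for $1\le D\le c\sqrt T$. If an algorithm guarantees $\dev_T\le D$ on $\cF(\lambda,\lambda,0)$, then its expected $\sdg_T$ is at least $cT/D^2$ on some sequence in that class.
\end{theorem}

The proofs for this section are in Appendix \ref{app:bil}.

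\section{Two-Player Portfolio Selection}\label{sec:port}

\citet{vb} model an investor and a price manipulator by the min-max EC payoffs $f_t(x,y)=-\ln(x^\top A_t(1/y))$, with $A_t$ diagonal. We take the diagonal entries to be positive and let both players act in the open simplex of $\R^n$. Let $a_t$ be the diagonal of $A_t/\operatorname{tr}A_t$.

\begin{theorem}\label{thm:port}
In this game $z'_t=(\bar a_t,\bar a_t)$. There is an algorithm, in which each player uses only its own gradients, such that for all sequences and all $T$,
\[
\|\bar z_T-z'_T\|\le\frac{10}{\sqrt T},\qquad \max\{\reg^1_T,\reg^2_T\}\le n\ln(2T),\qquad \sne_T=0.
\]
\end{theorem}

No bound on the gradients is needed. In particular, the general incompatibility of $\sne_T$ with the individual regrets does not occur in this game. The proof is in Appendix \ref{app:port}.

\section{Conclusion}

Convergence of average play to the cumulative saddle point is a separate requirement from a small static duality gap. On regular classes, the pseudo-values determine whether both can be met. Two questions remain open. When $L+2\beta>2\lambda$ but $L\le2\lambda$ and $\beta\le\lambda/2$, criterion \eqref{eq:crit} still decides compatibility, but we have no closed form for the boundary. We also do not know the best rates on regular classes under gradient feedback.

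\appendix
\section{Additional Lemmas}

For any matrices $G_t$ and vectors $u_t$, expanding the averages gives
\begin{equation}\label{eq:prod}
t\bar G_t\bar u_t-(t-1)\bar G_{t-1}\bar u_{t-1}=\bar G_tu_t+(G_t-\bar G_t)\bar u_{t-1}.
\end{equation}

\begin{fact}[\citealp{hs}]\label{fact:hs}
If $\cK\subset\R^d$ is nonempty, compact and convex and $b:\cK\to\R^d$ is continuous, then some $q\in\cK$ has $\ang{b(q),v-q}\le0$ for all $v\in\cK$.
\end{fact}

\begin{lemma}\label{lem:stab}
On a regular class, $z'_t$ is unique, $\|z'_t\|\le1$ and $\|v_t\|\le V$. For $t\ge2$ we have $\|H_t^{-1}\|\le1/\lambda$ and $F_t(z'_{t-1})=-H_tv_t+O(1/t)$.
\end{lemma}
\begin{proof}
The operator $\bar F_t$ is continuous and $\lambda$-strongly monotone. So it has a unique zero $z'_t$, its Jacobians have inverses of norm at most $1/\lambda$, and $\lambda\|z'_t-u\|\le\|\bar F_t(u)\|$ for all $u$. Taking $u=0$ gives $\|z'_t\|\le1$. Taking $u=z'_{t-1}$, where $\bar F_t(u)=F_t(u)/t$, gives $\|v_t\|\le V$. Finally, Taylor expansion at $z'_{t-1}$ gives
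\[
0=(t-1)\bar F_{t-1}(z'_t)+F_t(z'_t)=H_tv_t+F_t(z'_{t-1})+O(1/t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rep}
Let $f_1,\dots,f_K$ have pseudo-values $p_1,\dots,p_K$. Form a sequence of length $T=KM$ by repeating each $f_k$ on a run $I_k$ of $M$ consecutive rounds. For any actions on this sequence, $\|\sum_{t\in I_k}(z_t-p_k)\|\le2\dev_T$. Consequently, every differentiable convex $g$ satisfies
\[
\sum_{t\in I_k}g(z_t)\ge Mg(p_k)-2\|\nabla g(p_k)\|\dev_T.
\]
\end{lemma}
\begin{proof}
The new cumulative saddle point at time $kM$ is the old one at time $k$. Hence $\sum_{t\in I_k}(p_k-z_t)=S_{kM}-S_{(k-1)M}$. For the second claim, bound $g$ below by its tangent at $p_k$.
\end{proof}

The next inequality is the source of the threshold $\beta=\lambda/2$. Its proof treats the angular motion of $\bar z_t$ about $u$ by skew-symmetry, and the radial motion by the classical telescoping proof of Hardy's inequality.

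\begin{lemma}\label{lem:hardy}
Suppose $\|B_t-B_0\|_F\le\beta$ for all $t$. For any $z_1,\dots,z_T,u\in\R^d$, with $\Delta_t=z_t-\bar z_{t-1}$,
\[
\sum_{t=2}^T\ang{(J_t-\bar J_t)\Delta_t,\bar z_{t-1}-u}\le\beta\sum_{t=2}^T\|\Delta_t\|^2+\frac{\beta T}2\|\bar z_T-u\|^2.
\]
\end{lemma}
\begin{proof}
We may assume $\beta>0$. Let $\zeta_t=\bar z_t-u$, $r_t=\|\zeta_t\|$ and $\kappa_t=\|B_t-\bar B_t\|_F\ge\|J_t-\bar J_t\|$. Let $\phi_t$ be the angle between $\zeta_t$ and $\zeta_{t-1}$, or zero if either vanishes. Since $\Delta_t=t(\zeta_t-\zeta_{t-1})$,
\[
\|\Delta_t\|^2=t^2(r_t-r_{t-1})^2+4t^2r_tr_{t-1}\sin^2(\phi_t/2).
\]
By skew-symmetry, the $t$-th term on the left of the lemma equals $t\ang{(J_t-\bar J_t)\zeta_t,\zeta_{t-1}}$ and is at most
\[
t\kappa_tr_tr_{t-1}\sin\phi_t\le2t\kappa_tr_tr_{t-1}\sin(\phi_t/2)\le4\beta t^2r_tr_{t-1}\sin^2(\phi_t/2)+\frac{\kappa_t^2}{4\beta}r_tr_{t-1}.
\]
It therefore suffices to prove
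\begin{equation}\label{eq:radial}
\sum_{t=2}^T\kappa_t^2r_tr_{t-1}\le\beta^2\Big(4\sum_{t=2}^Tt^2(r_t-r_{t-1})^2+2Tr_T^2\Big).
\end{equation}
The variance recursion of \citet{welford} gives
\[
\sum_{k=2}^t\frac k{k-1}\kappa_k^2=\sum_{k=1}^t\|B_k-\bar B_t\|_F^2\le\beta^2t,
\]
so $\sum_{k=2}^t\kappa_k^2\le\beta^2(t-1)$ for every $t$. Let $\rho_t=\max_{t\le k\le T}r_k$. This sequence is nonincreasing, $\rho_T=r_T$, and $|\rho_t-\rho_{t-1}|\le|r_t-r_{t-1}|$. By summation by parts, the left side of \eqref{eq:radial} is at most $\beta^2\sum_{t=2}^T\rho_t\rho_{t-1}$. With $\mu_t=(\rho_t+\rho_{t-1})/2$,
\[
2\big(t\rho_t^2-(t-1)\rho_{t-1}^2\big)+4t^2(\rho_t-\rho_{t-1})^2\ge\mu_t^2+\big(\mu_t+(2t-1)(\rho_t-\rho_{t-1})\big)^2\ge\rho_t\rho_{t-1}.
\]
Summing over $t$ proves \eqref{eq:radial}.
\end{proof}

\section{Proofs for Average Play}\label{app:crit}

\begin{proof}[Proof of Proposition \ref{prop:alone}]
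In the first case play $z_t=p_{t-1}$ for $t\ge2$, so that $S_t=p_t-z_1$. In the second, take a sequence with $p_K\notin\cZ$ and apply Lemma \ref{lem:rep}. The average action on $I_K$ lies in $\cZ$, so $2\dev_T\ge M\operatorname{dist}(p_K,\cZ)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
\textbf{Necessity.} Suppose $f_1,\dots,f_K$ has $\sum_kg'_k(p_k)=\gamma>0$. Repetition leaves the final cumulative saddle point unchanged, and hence also the convex functions $g'_k$. Lemma \ref{lem:rep} gives
\[
\sdg_T\ge\gamma T/K-2\dev_T\sum_k\|\nabla g'_k(p_k)\|.
\]

\textbf{The algorithm.} Now assume \eqref{eq:crit}. Let $\cK$ be the ball of radius $1+V$, which contains all pseudo-values. Play $z_1=0$ and divide the later rounds into blocks. The block $I$ starting after round $s$ has length $N=\lceil\sqrt s\rceil$ and resolution $\delta=N^{-1/(d+2)}$. For this block take a continuous partition of unity $\{\chi_j\}$ on $\cK$ with $O(\delta^{-d})$ members, each with support of diameter at most $\delta$.

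Let $E_j$ be the sum of $\chi_j(z_r)(p_r-z_r)$ over the rounds of the block so far. By Fact \ref{fact:hs}, we can play $z_t\in\cK$ with $\ang{\sum_j\chi_j(z_t)E_j,p-z_t}\le0$ for all $p\in\cK$. Then $\sum_j\|E_j\|^2$ grows by at most $\|p_t-z_t\|^2=O(1)$ in each round. By Cauchy--Schwarz, throughout the block,
\begin{equation}\label{eq:cal}
\sum_j\|E_j\|=O(\sqrt{\delta^{-d}N})=O(\delta N).
\end{equation}
The sum of $\delta N$ over the blocks meeting $[2,T]$ is $O(T^{1-1/(2d+4)})$. Since $S_t-S_s=\sum_jE_j$, this bounds $\dev_T$.

\textbf{A comparison sequence.} Fix $T$, truncate the last block at $T$, and evaluate each $E_j$ at the end of its block. We construct a sequence in $\cF$ whose pseudo-values are close to our actions. In a block $I$, let $N_j=\sum_{t\in I}\chi_j(z_t)$ and, omitting indices with $N_j=0$, put
\[
\omega_{tr}=\sum_j\frac{\chi_j(z_t)\chi_j(z_r)}{N_j},\qquad \tilde f_t=\sum_{r\in I}\omega_{tr}f_r\qquad(t,r\in I).
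\]
Put $\tilde f_1=f_1$. The matrix $\omega$ is doubly stochastic, and $\omega_{tr}>0$ implies $\|z_t-z_r\|\le\delta$. So $\tilde f_t\in\cF$, and the two sequences have the same cumulative payoff at the end of every block. In particular they share $z'_T$, and $\tilde g'_t=\sum_r\omega_{tr}g'_r$.

For $t\in I$, both $z'_{t-1}-z'_s$ and $H_t-H_{s+1}$ are $O(N/s)=O(\delta)$. Lemma \ref{lem:stab} therefore gives
\[
p_t=z'_s-H_{s+1}^{-1}F_t(z'_s)+O(\delta).
\]
The same formula holds for $\tilde p_t$ and $\tilde F_t$, with the same $z'_s$ and $H_{s+1}$. Hence $\tilde p_t=\sum_r\omega_{tr}p_r+O(\delta)$, and
\[
\tilde p_t-z_t=\sum_r\omega_{tr}(p_r-z_r)+O(\delta)=\sum_j\frac{\chi_j(z_t)}{N_j}E_j+O(\delta).
\]
By \eqref{eq:cal}, $\sum_{t\in I}\|\tilde p_t-z_t\|=O(\delta N)$. The gap functions are $O(1)$-Lipschitz on $\cK$, so
\[
\sum_{r\in I}g'_r(z_r)=\sum_{t,r\in I}\omega_{tr}g'_r(z_t)+O(\delta N)=\sum_{t\in I}\tilde g'_t(\tilde p_t)+O(\delta N).
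\]
The first round contributes an error of $O(1)$. Summing over blocks and applying \eqref{eq:crit} to $\tilde f_1,\dots,\tilde f_T$ bounds $\sdg_T$.
\end{proof}

\section{Proofs for Bilinearly Coupled Games}\label{app:bil}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\epsilon_t=t^{-\nu/2}$ and $\Gamma=\sum_{t\le T}\epsilon_t^2$. We take $\eta\le\eta_0=\min\{1,(28L_1V^2)^{-1}\}$. Until the last step, no constant depends on $\eta$.

\textbf{Step 1: the forecasts.} In the block starting after round $s$, write $E_t$ for the value of $E$ after round $t$. Since $S_t-S_{t-1}=v_t-q_t-\sigma$,
\begin{equation}\label{eq:debt}
S_t=\Big(1-\frac{t-s}N\Big)S_s+E_t.
\end{equation}
Thus $S=E$ at the end of each block. Block lengths are nondecreasing and $\|S_1\|\le1$, so $\|\sigma\|\le2V$. It follows that $\|S_t\|\le4Vt$, $\|\xi^i_t(q_t)\|\le7L_1V$ and $\eta|X^i_t|\le\frac12$. In particular $W^1,W^2>0$. Define
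\[
W^0=1+\frac{\|E_t\|^2-\sum_{r=s+1}^t\|v_r-q_r\|^2}{4V^2N}\ \ge\ \frac{\|E_t\|^2}{4V^2N}.
\]
In round $t$, the sum $W^0+W^1+W^2$ changes by $\ang{b_t(q_t),v_t-q_t}\le0$. So each of its terms stays at most $3$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain
\begin{equation}\label{eq:tests}
\|E_t\|^2\le12V^2N,\qquad \sum_{r=s+1}^tX^i_r\le\eta\sum_{r=s+1}^t(X^i_r)^2+\frac{\ln3}\eta.
\end{equation}
Since $s<t\le2s$, \eqref{eq:debt} and \eqref{eq:tests} give $\|S_t\|=O(t^{\nu/2})$. This is the claimed distance bound. They also give $\|\sigma\|=O(\epsilon_t)$ and, as $\nu\le1$, $\|S_t\|/t=O(\epsilon_t)$.

\textbf{Step 2: one round.} For $u=(u_x,u_y)$ define
\[
R^1_t(u)=\sum_{r\le t}\big(f_r(z_r)-f_r(u_x,y_r)\big),\qquad R^2_t(u)=\sum_{r\le t}\big(f_r(x_r,u_y)-f_r(z_r)\big).
\]
Each $R^i_t$ is an $Lt$-smooth, $\lambda t$-strongly concave function of $P_iu$, with maximum $\reg^i_t$. From $\bar F_t(z'_t)=0$ we get
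\begin{equation}\label{eq:grad}
\nabla R^i_t(z'_t)=P_i\sum_{r\le t}J_r(z'_t-z_r)=P_i(\bar J_tS_t-\Sigma_t),\qquad \Sigma_t=\sum_{r\le t}J_r(z_r-\bar z_t).
\end{equation}
For $t\ge2$ put $w_t=q_t+\sigma$ and $w^i_t=P_iw_t$. Smoothness gives
\begin{align*}
R^i_t(z'_{t-1})-R^i_{t-1}(z'_{t-1})&\le\ang{F_t(z'_{t-1})+J_tw_t,w^i_t}+\tfrac L2\|w^i_t\|^2,\\
R^i_t(z'_t)-R^i_t(z'_{t-1})&\le\tfrac1t\ang{P_i(\bar J_tS_t-\Sigma_t),v_t}+O(1/t).
\end{align*}
We have $\bar J_tS_t=\bar J_{t-1}S_{t-1}+O(1)$. By Lemma \ref{lem:stab}, the terms involving $F_t$ and $S_t$ therefore add up to $\ang{\xi^i_t(q_t),v_t}+O(1/t)$.

The vector $\xi^i_t(q_t)+H_t^\top w^i_t$ has norm $O(\epsilon_t)$ and lies in the range of $P_i$. Also, $H_t-\bar J_{t-1}$ is block diagonal and at least $\lambda I$. Hence $|X^i_t|=O(\|w^i_t\|+\epsilon_t)$ and
\begin{align*}
\ang{\xi^i_t(q_t),v_t}&=X^i_t+\ang{\xi^i_t(q_t),w_t-\sigma}\\
&\le X^i_t-\lambda\|w^i_t\|^2-\ang{\bar J_{t-1}w_t,w^i_t}+O(\epsilon_t\|w^i_t\|+\epsilon_t^2).
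\end{align*}
Combining these bounds, and using $1/t\le\epsilon_t^2$,
\begin{equation}\label{eq:step}
\begin{split}
R^i_t(z'_t)-R^i_{t-1}(z'_{t-1})\le{}&X^i_t-(\lambda-\tfrac L2)\|w^i_t\|^2+O(\epsilon_t\|w^i_t\|+\epsilon_t^2)\\
&+\ang{(J_t-\bar J_{t-1})w_t,w^i_t}-\ang{P_i\Sigma_t,z'_t-z'_{t-1}}.
\end{split}
\end{equation}

\textbf{Step 3: summing over rounds.} For a large enough constant $C$, put
\[
Q^i=\sum_{t=2}^T\|w^i_t\|^2,\qquad \mathcal E^i=C\Gamma+\sum_{t=2}^T\big(X^i_t+C\epsilon_t\|w^i_t\|\big).
\]
Note that $R^i_1(z'_1)=O(1)$ and $\|S_T\|^2/T=O(1)$.

If $\beta=0$, the second line of \eqref{eq:step} vanishes. By \eqref{eq:grad} and strong concavity, $\reg^i_T\le R^i_T(z'_T)+\|J_0S_T\|^2/(2\lambda T)$. Therefore
\begin{equation}\label{eq:each}
\reg^i_T\le-(\lambda-\tfrac L2)Q^i+\mathcal E^i.
\end{equation}

For general $\beta$, sum \eqref{eq:step} over both players. The terms with $J_t-\bar J_{t-1}$ cancel by skew-symmetry. For $R_T=R^1_T+R^2_T$ and any $u$,
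\[
R_T(u)\le R_T(z'_T)+\ang{\bar J_TS_T-\Sigma_T,u-z'_T}-\tfrac{\lambda T}2\|u-z'_T\|^2.
\]
We have $\Sigma_1=0$, and \eqref{eq:prod} gives $\Sigma_t-\Sigma_{t-1}=(J_t-\bar J_t)\Delta_t$ with $\Delta_t=z_t-\bar z_{t-1}$. By summation by parts, the terms involving $\Sigma$ total
\[
-\sum_{t=2}^T\ang{\Sigma_t,z'_t-z'_{t-1}}-\ang{\Sigma_T,u-z'_T}=\sum_{t=2}^T\ang{(J_t-\bar J_t)\Delta_t,z'_{t-1}-u}.
\]
Here $z'_{t-1}=\bar z_{t-1}+O(\epsilon_t)$ and $\Delta_t=w_t+O(\epsilon_t)$. By Lemma \ref{lem:hardy}, this total is at most
\[
\beta(Q^1+Q^2)+\tfrac{\beta T}2\|\bar z_T-u\|^2+O\Big(\Gamma+\sum_t\epsilon_t\|w_t\|\Big).
\]
Since $L\ge\lambda$, we have $\beta\le\lambda/2$. Substituting $\bar z_T=z'_T-S_T/T$, the terms that still involve $u$ add up to at most
\[
-\tfrac{\lambda T}4\|u-z'_T\|^2+O\big(\|S_T\|\|u-z'_T\|+\|S_T\|^2/T\big)\le O(1).
\]
Maximizing over $u$ yields
\begin{equation}\label{eq:sum}
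\reg^1_T+\reg^2_T\le-(\lambda-\tfrac L2-\beta)(Q^1+Q^2)+\mathcal E^1+\mathcal E^2.
\end{equation}

\textbf{Step 4: choosing $\eta$.} Each complete block contributes at least $N/(2s)^\nu\ge\frac12$ to $\Gamma$, so there are $O(\Gamma)$ blocks. For constant $\eta$, \eqref{eq:tests} and $\epsilon_t\|w^i_t\|\le\eta\|w^i_t\|^2+\epsilon_t^2/\eta$ give $\mathcal E^i\le C'(\eta Q^i+\Gamma/\eta)$. If $L+2\beta<2\lambda$, choose $\eta$ with $C'\eta\le\lambda-\frac L2-\beta$. The right sides of \eqref{eq:each} and \eqref{eq:sum} are then at most $O(\Gamma)$.

If $L+2\beta=2\lambda$, take $\nu=1$ and $\eta=\eta_0/\sqrt N$. As $X^i_t$ and $w^i_t$ are bounded, each block contributes at most $O(\sqrt N)$ to $\mathcal E^i$. The block lengths double, so $\mathcal E^i\le O(\sqrt T)$.
\end{proof}

\subsection{Impossibility results}

We use quadratic games with prescribed pseudo-values. Given $\alpha_k\in[\lambda,L]$, couplings $B_k$ and points $p_k$ for $k\le K$, put
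\[
G_k=\alpha_kI+J_k,\qquad c_k=(c_k^x,c_k^y)=-\bar G_kp_k-(G_k-\bar G_k)\bar p_{k-1},
\]
and let
\[
f_k(x,y)=\tfrac{\alpha_k}2(\|x\|^2-\|y\|^2)+x^\top B_ky+\ang{c^x_k,x}-\ang{c^y_k,y}.
\]
Then $F_k(z)=G_kz+c_k$, and \eqref{eq:prod} gives $\bar c_k=-\bar G_k\bar p_k$. Hence $z'_k=\bar p_k$, and the pseudo-values are the $p_k$. With $u=\bar p_K$,
\begin{equation}\label{eq:quad}
g'_k(z)=\tfrac{\alpha_k}2(\|z\|^2-\|u\|^2)+\ang{c_k,z-u}+\ang{J_ku,z}.
\end{equation}
Multiplying all $p_k$ by a small $\varepsilon>0$ ensures $\|c_k\|\le\lambda$ and multiplies $g'_k(p_k)$ by $\varepsilon^2$. We do this without further mention. Let $e=(e_1,0)$ and $e'=(0,e_1)$, where $e_1$ is a first coordinate vector.

\begin{proof}[Proof of Theorem \ref{thm:thr}]
The positive statements follow from Theorem \ref{thm:upper}. For the negative statements about the gap, it suffices to violate \eqref{eq:crit}.

\textbf{The case $L>2\lambda$.} Let $B_k=B_0$ throughout. Take $\alpha_k=\lambda$ and $p_k=0$ for $k<K$, and take $\alpha_K=L$ and $p_K=e$. Then $u=e/K$, $c_k=0$ for $k<K$, and $\ang{c_K,p_K}=-\bar\alpha_K$. By \eqref{eq:quad},
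\[
\sum_kg'_k(p_k)=\tfrac L2-\lambda+O(1/K),
\]
which is positive for large $K$. Since $\sdg_T\le\reg^1_T+\reg^2_T$, the individual regrets are also incompatible with convergence.

\textbf{The case $\beta>\lambda/2$.} Let $\theta=2\beta/\lambda$ and take
\[
\alpha_k=\lambda,\qquad B_k=B_0+(-1)^k\beta e_1e_1^\top,\qquad p_k=k^{-1/2}\big(e+(-1)^k\theta e'\big).
\]
Then $\bar p_{k-1}=2k^{-1/2}e+O(1/k)$ and $(G_k-\bar G_k)e=-(-1)^k\beta e'+O(1/k)$. Thus
\[
\tfrac\lambda2\|p_k\|^2+\ang{c_k,p_k}=\frac{2\beta\theta-\frac\lambda2(1+\theta^2)}k+O(k^{-3/2})=\frac{4\beta^2-\lambda^2}{2\lambda k}+O(k^{-3/2}).
\]
Both $p_k$ and $c_k$ are $O(k^{-1/2})$, and $u=O(K^{-1/2})$. So the terms of \eqref{eq:quad} involving $u$ sum to $O(1)$. For large $K$,
\[
\sum_kg'_k(p_k)=\frac{4\beta^2-\lambda^2}{2\lambda}\ln K+O(1)>0.
\]

\textbf{Individual regrets when $B_0=0$ and $\beta>0$.} Take $K=3$ and $\alpha_k=\lambda$, with
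\[
B_1=B_2=\beta e_1e_1^\top,\quad B_3=0,\qquad p_1=p_2=0,\quad p_3=\beta e-\lambda e'.
\]
Then $c_1=c_2=0$ and $c^x_3=-\frac13\lambda\beta e_1$. The function $g(z)=f_3(x,y)-f_3(0,y)=\frac\lambda2\|x\|^2+\ang{c^x_3,x}$ is convex. Its value at $p_3$ is $\lambda\beta^2/6$, which becomes some $\gamma>0$ after scaling.

Repeat each game $M$ times. On the first $2M$ rounds,
\[
\tfrac\lambda2\sum_{t\le2M}\|z_t\|^2=\sdg_{2M}\le\reg^1_{2M}+\reg^2_{2M}.
\]
Comparing player 1 with $x=0$ and applying Lemma \ref{lem:rep} to $g$ gives
\[
\reg^1_{3M}\ge-\tfrac\beta2\sum_{t\le2M}\|z_t\|^2+\gamma M-C\,\dev_{3M}.
\]
Hence $\reg^1_{3M}+\frac\beta\lambda(\reg^1_{2M}+\reg^2_{2M})+C\,\dev_{3M}\ge\gamma M$ for every choice of actions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the construction above with $K=T$, $\alpha_t=\lambda$ and $B_t=B_0$. Let $p_t=\pm\rho e$ with independent uniform signs, where $\rho=\lambda/\|\lambda I+J_0\|$. Then $c_t=-(\lambda I+J_0)p_t$ has norm at most $\lambda$, and \eqref{eq:quad} gives
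\[
\sdg_T=\tfrac\lambda2\sum_t\|z_t\|^2+\sum_t\ang{c_t,z_t}+\tfrac{\lambda T}2\|u\|^2-\ang{J_0u,S_T}.
\]
The actions are bounded because $\dev_T\le D$, and $z_t$ is independent of $c_t$. So the second sum has mean zero. The last two terms total at least $-\|J_0\|^2D^2/(2\lambda T)$.

Let $I$ be an interval of $N=\lceil16D^2/\rho^2\rceil$ rounds. We have $\|\sum_I(z_t-p_t)\|\le2D\le\rho\sqrt N/2$ and $\mathbb E\|\sum_Ip_t\|^2=\rho^2N$. The triangle inequality in $L^2$ gives $\mathbb E\|\sum_Iz_t\|^2\ge\rho^2N/4$, so $\mathbb E\sum_I\|z_t\|^2\ge\rho^2/4$. Summing over disjoint intervals,
\[
\mathbb E\,\sdg_T\ge\frac{\lambda\rho^2}8\Big\lfloor\frac TN\Big\rfloor-\frac{\|J_0\|^2D^2}{2\lambda T}.
\]
For small enough $c$ and $1\le D\le c\sqrt T$, this is at least $cT/D^2$.
\end{proof}

\section{Proof for Two-Player Portfolio Selection}\label{app:port}

\begin{proof}[Proof of Theorem \ref{thm:port}]
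Dividing $A_t$ by its trace adds a constant to $f_t$ and changes none of the quantities in the theorem. So let $f_t(x,y)=-\ln\sum_ia_{t,i}x_i/y_i$.

\textbf{The cumulative saddle point.} The payoffs are convex-concave, so the saddle points on the open simplices are the stationary points. Put
\[
\psi_i=\sum_{r\le t}\frac{a_{r,i}x_i/y_i}{\sum_ja_{r,j}x_j/y_j}.
\]
The partial derivatives of $\sum_{r\le t}f_r$ are $-\psi_i/x_i$ and $\psi_i/y_i$. Stationarity means that both $x$ and $y$ are proportional to $\psi$. This forces $x=y$, in which case $\psi=t\bar a_t$. Thus $z'_t=(\bar a_t,\bar a_t)$ and $p_t=(a_t,a_t)$.

\textbf{The algorithm.} Both players play the same point $\pi_t$. Their gradients are $\mp a_t/\pi_t$ coordinatewise, so each of them recovers $a_t$. Define
\[
W_t(x)=\prod_{r\le t}\sum_i\frac{a_{r,i}x_i}{\pi_{r,i}},\qquad U_t=\int W_t(x)\,dx,
\]
where $dx$ is the uniform probability measure on the simplex. For $N\le t<2N$ with $N$ a power of two, let $E_t=\sum_{r=N}^t(a_r-\pi_r)$, starting from $E_{N-1}=0$, and play
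\[
\pi_{t,i}=\frac{\int x_iW_{t-1}(x)\,dx}{U_{N-1}\,(\mu-E_{t-1,i}/N)}.
\]
Here $\mu>\max_iE_{t-1,i}/N$ makes the coordinates sum to one. It exists because their sum decreases continuously from $\infty$ to $0$ on that range.

\textbf{Analysis.} Since $\|a_r-\pi_r\|^2\le2$,
\[
Y_t:=1+\frac{\|E_t\|^2-\sum_{r=N}^t\|a_r-\pi_r\|^2}{2N}\ \ge\ \frac{\|E_t\|^2}{2N}.
\]
The choice of $\pi_t$ gives
\[
\frac{U_t-U_{t-1}}{U_{N-1}}=\sum_i(a_{t,i}-\pi_{t,i})\Big(\mu-\frac{E_{t-1,i}}N\Big)=-\frac{\ang{E_{t-1},a_t-\pi_t}}N=Y_{t-1}-Y_t.
\]
So $U_t/U_{N-1}+Y_t=2$ throughout the block. Hence $\|E_t\|\le2\sqrt N$, and summing over blocks gives
\[
\|S_T\|\le\frac{2\sqrt{2T}}{1-2^{-1/2}}\le10\sqrt T.
\]
Also $U$ at most doubles in each block, so $U_T\le2T$.

For any nonnegative price vectors, the best constant rebalanced portfolio earns at most $(T+1)^{n-1}$ times the uniform mixture of such portfolios \citep[Theorem 1]{co}. Applied to the vectors $a_r/\pi_r$, this gives
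\[
\reg^1_T=\sup_x\ln W_T(x)\le(n-1)\ln(T+1)+\ln(2T)\le n\ln(2T).
\]
By Cauchy--Schwarz, $(\sum_ia_{t,i}\pi_{t,i}/y_i)(\sum_ia_{t,i}y_i/\pi_{t,i})\ge1$, so $\reg^2_T\le\reg^1_T$. Finally, $f_t(x,x)=0$ for all $x$. The realized payoff and the cumulative value are therefore both zero, and $\sne_T=0$.
\end{proof}

\end{document}
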